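# A Universal No-regret Rule and Its Limit Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the players of a repeated game use potential-based no-regret strategies, and so choose only actions with positive regret. Earlier work gives necessary conditions on the limit set of their average play. We determine the possible limit sets exactly, in generic games with any number of players, and show that a single rule produces all of them. The rule plays each action with probability proportional to $f(\text{regret})$, where $f$ is one smooth function, the same for all games, players and periods. As the initial condition varies, its limit sets are precisely the internally chain transitive sets of a relaxed best-response dynamic on which every player's maximal regret is zero. A three-player example shows that neither the genericity nor the relaxation can be dropped.

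**Keywords:** No-regret strategy, best-response dynamic, chain transitivity, limit set, Hannan set

**JEL classification numbers:** C73, D83

## 1 Introduction

Which long-run patterns of play can regret produce? Under the strategies of Hart and Mas-Colell (2000, 2001), a player looks only at her current average regrets and chooses among the actions whose regret is positive. Average joint play then approaches the Hannan set, but this says little about where in that set it goes.

Zapechelnyuk (2009, Theorem 2) states that average joint play converges to an invariant set of the best-response dynamic. Viossat and Zapechelnyuk (2013) prove that, with two players, the limit set of the *marginals* is internally chain transitive for that dynamic. Hofbauer et al. (2009) obtain a parallel result for the replicator dynamic. Viossat and Zapechelnyuk also point out that the best-response correspondence on joint play is not convex valued, and they leave the relation in $n$-player games open. Recent work studies stable cycles (Biggar and Papadimitriou, 2026) and regret matching in potential games (Anagnostides et al., 2025; arXiv:2612.30801). These results do not say which chain transitive sets actually occur.

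We show that in generic games all of them occur, provided that ties may be broken in a correlated way and that maximal regrets vanish on the set. Moreover, they all occur under one fixed rule. The rule is stationary and does not depend on the game or on the target set. Only the initial condition varies.

Converse results are known when the process can be designed freely. Concatenating finer and finer chains turns a chain transitive set into the limit set of a perturbed trajectory (Bowen, 1975; Benaïm and Hirsch, 1996), and we borrow this device. Every point of the Hannan set is the limit of some no-regret strategies tailored to it (Monnot and Piliouras, 2017). Our setting has two further obstacles. First, an action with negative regret cannot be played, however close to optimal it is. Players can cross the jumps of a chain only by building up positive regret in advance, and in some games this is impossible. Second, the rule can consult neither the calendar nor the target.

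The universal rule is not monotone in regret, and the target is encoded in the initial state. Our theorem therefore describes what the class of potential-based strategies can do. It does not say which sets regret matching itself selects.

## 2 Preliminaries

Let $\Gamma$ be a finite game with $n\ge2$ players. Player $i$ has an action set $A^i$ with at least two elements and a payoff function $u^i$ on $A=\prod_iA^i$. We take the sets $A^i$ to be disjoint, write $K$ for their union, and write $k\in a$ if action $k$ occurs in profile $a$. The unit vectors of $\mathbb R^A$ are $e_a$, and $|\cdot|$ is the $l_1$-norm. Vector inequalities, including strict ones, hold in every coordinate.

The *regret matrix* $R$ has entries
$$R_{ka}=u^i(k,a^{-i})-u^i(a),\qquad k\in A^i,\ a\in A.$$
Thus $R_{ka}=0$ if $k\in a$. We write $R_k$, $R_Q$ and $R_{Q,S}$ for a row, a set of rows and a submatrix. If average joint play is $z\in\Delta(A)$, the regret for action $k$ is $R_kz$.

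A *potential* is a $C^1$ function $P^i\ge0$ on $\mathbb R^{A^i}$ that vanishes on the nonpositive orthant, has $\nabla P^i\ge0$, and has $\partial_kP^i(x)>0$ exactly when $x_k>0$. The associated strategy plays $k$ with probability proportional to $\partial_kP^i$, evaluated at the player's current regret vector, whenever she has a positive regret.

**Theorem 1 (Hart and Mas-Colell, 2001)** *Under such a strategy, whatever the opponents do, the limit superior of each of the player's regrets is almost surely nonpositive.*

## 3 No-regret Dynamics

We use the class $\mathcal R$ of Zapechelnyuk (2009). Let $Z$ be the set of $z\in\Delta(A)$ at which every player has a positive regret.

**Definition 1** A dynamic in $\mathcal R$ consists of a potential for each player, an initial period $t_0$ and an arbitrary initial state $z(t_0)\in Z$. The players draw $a(t+1)$ independently according to their strategies, and
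$$z(t+1)=\frac{t\,z(t)+e_{a(t+1)}}{t+1}.$$

Playing an action leaves its cumulative regret unchanged, so the process stays in $Z$. By Theorem 1 it almost surely approaches the subset
$$\Lambda=\{z\in\Delta(A):\max_{k\in A^i}R_kz=0\text{ for all }i\}$$
of the Hannan set $H=\{z\in\Delta(A):Rz\le0\}$. Its *limit set* is the set of accumulation points of $z(t)$.

**Definition 2** Let $f:\mathbb R\to\mathbb R$ be continuous, zero on $(-\infty,0]$ and positive elsewhere. Under *$f$-matching*, every player chooses each of her actions $k$ with probability proportional to $f(R_kz(t))$.

This is the dynamic in $\mathcal R$ with potentials $\sum_k\int_0^{x_k}f$. Regret matching is the case $f(y)=\max\{y,0\}$.

## 4 Limit Sets and Best Response Dynamics

Let $B(z)$ be the set of profiles in which each player's action maximizes $R_kz$ over $k\in A^i$, that is, is a best response to $z^{-i}$. The *relaxed best-response dynamic* (RBRD) is
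$$\dot x\in\Delta(B(x))-x.\tag{1}$$
The ordinary best-response dynamic (BRD) admits only the product measures in $\Delta(B(x))$. The two differ only when several players are indifferent at once.

A *$\delta$-chain* in $L$ from $y$ to $y'$ is a finite sequence of pieces of solutions lying in $L$. The first starts within $\delta$ of $y$, each ends within $\delta$ of the start of the next, and the last ends within $\delta$ of $y'$. A nonempty compact set $L$ is *internally chain transitive* (ICT) if, for every $\delta>0$, any two of its points are joined by $\delta$-chains in $L$ whose pieces are all arbitrarily long.

The following necessary condition comes from applying the argument of Viossat and Zapechelnyuk (2013) to (1).

**Proposition 1** *In every game, the limit set of every dynamic in $\mathcal R$ is almost surely contained in $\Lambda$ and ICT for RBRD.*

**Proof.** We use Theorem 3.6 of Benaïm et al. (2005). Let $\Psi$ be an upper semicontinuous correspondence with nonempty compact convex values and linear growth. Let $y$ be a bounded absolutely continuous path such that the distance from $(y(s),\dot y(s))$ to the graph of $\Psi$ tends to zero. Then the limit set of $y$ is ICT for $\dot x\in\Psi(x)$.

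Suppose that $\dot y=\mu-y$ on $\Delta(A)$, where $\mu(s)$ is supported on profiles of $\varepsilon(s)$-best responses to $y(s)$ and $\varepsilon(s)\to0$. By compactness and the finiteness of $A$, there are points $y'(s)$ with $|y'(s)-y(s)|\to0$ and $\mu(s)\in\Delta(B(y'(s)))$ for large $s$. So the limit set of $y$ is ICT for (1).

Now interpolate $t\,z(t)$ linearly and put $y(s)=z(e^s)$. This path has the form just described, because the actions played have positive regret and maximal regrets vanish. □

In Step 1 below we define, for each $A$, an open set of *generic* games whose complement has Lebesgue measure zero. Our main result is the following.

**Theorem 2** *There is a $C^\infty$ function $f$, zero on $(-\infty,0]$ and positive elsewhere, with the following property. In every generic game, with any numbers of players and actions, these statements about a set $L\subset\Delta(A)$ are equivalent:*

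(i) *$L$ is contained in $\Lambda$ and is ICT for RBRD;*

(ii) *some dynamic in $\mathcal R$ has limit set $L$ with positive probability;*

(iii) *for every $\varepsilon>0$ there is an initial condition from which $f$-matching has limit set $L$ with probability at least $1-\varepsilon$.*

The proof occupies the next section.

No stability is required of $L$. For example, every $z\in H$ at which all actions in use have zero regret is a rest point of (1) in $\Lambda$. Every nonempty compact connected set of such points is ICT. So in a generic game $f$-matching can converge to any Nash equilibrium or to any correlated rest point of this kind, and it can wander forever over any continuum of them.

## 5 Proof of the Main Result

Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 1. We prove that (i) implies (iii) in five steps. Step 1 shows that, generically, the only nontrivial conserved combinations of regrets come from Matching Pennies subgames. Step 2 deals with these subgames. Step 3 shows how to build up regret while following a solution of (1). Step 4 uses that regret to cross the jumps of a chain. Step 5 constructs $f$.

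### Step 1. Generic games

A *square* is a set $F\subset A$ in which two players range over two actions each and all other actions are fixed. The four varying actions form its *ring* $K^\circ(F)$, and $K(F)$ is the set of all actions occurring in $F$.

A square is *cyclic* if strict unilateral improvements run around it, as in Matching Pennies. Equivalently, each column of $R_{K^\circ(F),F}$ has one positive and one negative entry. The same is then true of each row. The kernel of this matrix is spanned by the completely mixed equilibrium $\mu^F\in\Delta(F)$ of the subgame, and its left kernel is spanned by a strictly positive unit vector $\lambda^F$. Both vary continuously with payoffs.

Consider three conditions.

**(G1)** For distinct $k,l\in A^i$, the function $u^i(k,\cdot)-u^i(l,\cdot)$ on $A^{-i}$ is nowhere zero and is not constant.

**(G2)** If a nonzero submatrix $R_{Q,S}$ has strictly positive left and right null vectors, then $S$ is a cyclic square and $K^\circ(S)\subset Q$.

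**(G3)** If $F$ is a cyclic square, then $R_k\mu^F\ne0$ for $k\notin K(F)$. If $F'$ is another cyclic square with the same ring, then $\lambda^{F'}\neq\lambda^F$.

A game is *generic* if these conditions hold in a neighborhood of it.

**Lemma 1** *The nongeneric games form a closed null set.*

**Proof.** The conditions are semialgebraic, so it suffices to show that none of them fails on an open set. (See Bochnak et al., 1998, for the facts about dimension and selections used here.) This is clear for (G1).

For (G3), let $k\in A^i\setminus K(F)$. Perturbing $u^i(k,\cdot)$ changes $R_k\mu^F$ and leaves $\mu^F$ fixed. Rescaling one ring player's payoffs on $F'$ changes $\lambda^{F'}$ and leaves $\lambda^F$ fixed.

Suppose that (G2) fails for a fixed pair $(Q,S)$ on an open set where (G1) holds. On a smaller open set, the null vectors $\lambda$ and $\mu$ can be chosen as $C^1$ functions of the payoffs. Write $R^v$ for the regret matrix of a game $v$; it is linear in $v$. Differentiate $\lambda R_{Q,S}\mu=0$ in direction $v$. The terms containing derivatives of $\lambda$ and $\mu$ vanish, leaving
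$$0=\lambda R^v_{Q,S}\,\mu=\sum_{i:\,Q^i\neq\emptyset}|\lambda^i|\;v^i(\bar\lambda^i\otimes\mu^{-i}-\mu).\tag{2}$$
Here $Q^i=Q\cap A^i$, $\lambda^i$ is the corresponding part of $\lambda$, and $\bar\lambda^i=\lambda^i/|\lambda^i|$. Since $v$ is arbitrary, $\mu=\bar\lambda^i\otimes\mu^{-i}$ whenever $Q^i\ne\emptyset$.

A player with exactly one action in $Q$ therefore plays it throughout $S$. Her row is zero, and we discard it. The remaining players with actions in $Q$ form a nonempty set $I$, with $m_i=|Q^i|\ge2$ and $S=\prod_{i\in I}Q^i\times S'$. If $I=\{i\}$, then $\lambda R_{Q,S}=0$ makes $i$ indifferent among the actions in $Q^i$, contrary to (G1). So $|I|\ge2$.

For fixed $\lambda>0$, the $|S|$ equations $\lambda R_{Q,S}=0$ are linear in payoffs. By the formula in (2), the linear relations among them are the vectors $\nu\in\mathbb R^S$ with $\nu=\bar\lambda^i\otimes\nu^{-i}$ for all $i\in I$. These form a space of dimension $|S'|$. Up to scale, $\lambda$ has $\sum m_i-1$ parameters. The solutions can thus fill an open set only if
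$$|S'|\Big(\prod_{i\in I}m_i-1\Big)\le\sum_{i\in I}m_i-1.$$
This forces $|I|=2$, $m_i=2$ and $|S'|=1$. So $S$ is a square with ring in $Q$, and it is cyclic because $\lambda>0$. Hence (G2) holds for $(Q,S)$, a contradiction. □

### Step 2. Plans and cyclic squares

Until Step 4, play is divisible and regrets are cumulative. A *plan* is a locally Lipschitz, coordinatewise nondecreasing path $W$ in $\mathbb R^A$. Its *mass* is the norm of its total increment. It *uses* $a$ at time $t$ if $W_a$ is constant on no neighborhood of $t$.

Started from a regret vector $q\in\mathbb R^K$, a plan moves regrets to $q+R(W(t)-W(0))$. It is *admissible* if the regret for $k$ is nonnegative whenever a profile containing $k$ is used. Admissibility is preserved if $q$ is increased, or if $q$ and $W$ are scaled together.

In the next lemma only the four ring coordinates are considered. A vector is *live* if each of the two ring players has a nonnegative coordinate.

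**Lemma 2** *Let $F$ be a cyclic square of a generic game.*

(i) *From a live $q$, an admissible plan on $F$ of positive mass leads to any $q'$ that has at most one negative coordinate and satisfies $\lambda^F\cdot q'=\lambda^F\cdot q$.*

(ii) *Let $F'$ be another cyclic square with the same ring. There is $C$, valid for all nearby games, such that for every $\beta>0$ and every live $q\ge-\beta\mathbf 1$, an admissible plan on $F\cup F'$ of mass at most $C\beta$ leads to a vector $q'\ge\beta\mathbf 1$.*

**Proof.** (i) Use coordinates $y_j=\lambda^F_jq_j$. Number the ring modulo 4 so that the four profiles act as transfers: transfer $j$ moves an arbitrary amount from $y_{j+1}$ to $y_j$, and it is admissible when $y_{j+2},y_{j+3}\ge0$.

Some transfer is admissible at a live vector. Once transfer $j$ has made $y_j\ge0$, transfer $j+1$ is admissible. We may thus assume that transfer $j$ is admissible, where the target is nonnegative off coordinate $j$. Apply transfer $j$ with a large amount. Then use transfers $j+1$, $j+2$, $j+3$ in turn to raise those three coordinates to their targets. Coordinate $j$ is then correct too, because $\sum y_j$ is conserved.

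(ii) By scaling and monotonicity it suffices to treat $\beta=1$ and the four live vectors with two entries $0$ and two entries $-1$. The vectors $\lambda^F$ and $\lambda^{F'}$ are not proportional. So among the targets allowed in (i) there is one with $\lambda^{F'}\cdot q'\ge\lambda^{F'}\cdot\mathbf 1$. Go there, and then apply (i) on $F'$ to equalize the four coordinates. This takes boundedly many transfers, whose sizes are locally bounded in the payoffs. □

### Step 3. Building a reserve of regret

A *guide* is a plan $X$ with $|\dot X|=1$, together with a Lipschitz path $r\le0$ satisfying $\dot r=R\dot X$, such that $r_k(t)=0$ whenever $X$ uses at $t$ a profile containing $k$. A solution $x$ of (1) in $\Lambda$ gives the guide
$$X(t)=t\,x(\log t),\qquad r=RX.$$

While following a guide we keep a regret vector $q$ and a *speed* $g\ge1$. The *reserve* at guide time $t$ is $\sigma=q-g\,r(t)$. There are three moves.

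* *Advance:* play $g\,dX$. This leaves $\sigma$ unchanged and is admissible if $\sigma\ge0$.
* *Accelerate:* raise $g$ by some $\eta>0$. This adds $\eta|r_k(t)|$ to each $\sigma_k$.
* *Detour:* pause the guide and play an admissible plan with increment $w$. This adds $Rw$ to $\sigma$.

A *tracking* is a finite sequence of moves with $\sigma>0$ after each move. Its *cost* is the total increase in speed plus the total mass of detours.

We need reserves that are uniform over guides and games, so we argue with sequences. Let games with regret matrices $R^m$ converge to a generic game with matrix $R$. For each $m$ take a guide $(X^m,r^m)$ in the $m$th game, an initial speed, and a strictly positive initial reserve. The speeds are assumed bounded. An action is *funded* if its reserve is bounded away from zero as $m\to\infty$. We pass to subsequences freely.

If $X^m\to X$ and $X$ uses $a$ at $t$, then $X^m$ uses $a$ at some times $t_m\to t$. We use this fact repeatedly.

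**Lemma 3** *Let $X^m\to X$ uniformly on $[0,\tau]$, let all actions outside $Q\subset K$ be funded, and let $0<\varepsilon\le1$. Then at least one of the following holds:*

(a) *every profile used by $X$ contains $Q$;*

(b) *$\dot X\equiv\mu^F$ for a cyclic square $F$ with $K^\circ(F)\subset Q$;*

(c) *along a subsequence, the guides can be tracked to $\tau$ at cost at most $\varepsilon$ so that all actions outside $Q$, and at least one in $Q$, end up funded.*

We first record an iterated form, which uses the lemma only for subsets of $Q$.

**(∗)** *Let $X^m\to X$ locally uniformly on $[0,\theta)$, where $\theta\le\infty$, and let all actions outside $Q$ be funded. Suppose that (b) holds on no final segment $[t,\theta)$. Then, along a subsequence and at cost at most $\varepsilon$, we can reach a time $t_1<\theta$ at which all actions outside some $Q'\subset Q$ are funded, and after which $X$ uses only profiles containing $Q'$.*

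Indeed, as long as the last property fails for the current $Q'$ and $t_1$, both (a) and (b) fail on $[t_1,t_2]$ for $t_2$ near $\theta$. Then (c) removes an action from $Q'$ at cost at most $\varepsilon/|K|$.

**Proof of Lemma 3.** We use induction on $|Q|$. If $Q$ is empty, (a) holds.

Let $c>0$ be a lower bound on the reserves outside $Q$. Let $s_m$ be the minimum of $1/m$ and all initial reserves, and put
$$\rho^m(t)=\max\Big\{s_m,\ \max_{k\in Q,\ t'\le t}|r^m_k(t')|\Big\}.$$
For any $t$, accelerate by $\varepsilon/3$ at a time when the inner maximum is attained. We then reach $t$ with no reserve reduced and with
$$\sigma_k\ge(\varepsilon/3)\rho^m(t)\quad\text{for some }k\in Q.\tag{3}$$
This gives (c) unless $\rho^m(\tau)\to0$, which we now assume. In particular, $R_Q\dot X=0$.

Call a cyclic square $F$ *tight* if $K^\circ(F)\subset Q$ and $R_Q\mu^F=0$. By (G3), this means $K^\circ(F)\subset Q\subset K(F)$.

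*Case 1: $X$ uses a profile $a^*$ that does not contain $Q$ and lies in no tight square.*

We magnify the guide, find a short loop that raises regrets, and repeat it many times.

*Magnification.* Fix $\gamma>0$ with $X_{a^*}(\tau)-X_{a^*}(0)>2\gamma\tau$. Choose $M_m\to\infty$ with $M_m\rho^m(\tau)\to0$. Cut $[0,\tau]$ into consecutive blocks, where the block starting at $u$ has length $M_m\rho^m(u)$. The blocks on which $\rho^m$ more than doubles, together with the last incomplete block, have total length at most $3M_m\rho^m(\tau)\to0$. So for large $m$ there is another block $[u,u+\ell]$ on which $X^m_{a^*}$ increases by at least $2\gamma\ell$.

Put $\rho_m=\rho^m(u)$, and let $t_m$ minimize $X^m_{a^*}(t)-\gamma t$ on this block. Then $u+\ell-t_m\ge\gamma\ell$. The magnified guides
$$Y^m(t)=\frac{X^m(t_m+\rho_mt)-X^m(t_m)}{\rho_m},\qquad \hat r^m(t)=\frac{r^m(t_m+\rho_mt)}{\rho_m}$$
satisfy $Y^m_{a^*}(t)\ge\gamma t$ and $|\hat r^m_k(t)|\le2$ for $k\in Q$ and $0\le t\le\gamma M_m$. Along a subsequence, $Y^m\to Y$ and $\hat r^m_Q\to\hat r_Q$ locally uniformly on $[0,\infty)$.

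Reach $t_m$ using (3), and divide regrets and reserves by $\rho_m$. In these units all actions outside $Q$ and one action in $Q$ are funded. On no final segment can $Y$ have velocity $\mu^F$ with $K^\circ(F)\subset Q$: since $\hat r_Q$ is bounded, $F$ would be tight, and it would contain $a^*$.

By induction, (∗) applies at cost $\varepsilon/3$. We obtain $t_1$ and $Q'\subsetneq Q$ such that all profiles used by $Y$ after $t_1$ contain $Q'$, and the magnified reserves on $Q\setminus Q'$ are at least some $c_1>0$. In original units the detours so far have mass $O(\rho_m)$, so the reserves outside $Q$ are still at least $c-o(1)$.

*The loop.* Let $S=\{a:Y_a(t)\to\infty\}$. Then $a^*\in S$, and every profile in $S$ contains $Q'$. Let $\eta>0$ be small. Since $\hat r_Q$ is bounded, there are $t_3>t_2>t_1$ such that:

* the mass of $Y$ outside $S$ after $t_2$ is less than $\eta$;
* $|\hat r_Q(t_3)-\hat r_Q(t_2)|<\eta$;
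* $\nu_a:=Y_a(t_3)-Y_a(t_2)\ge1$ for all $a\in S$.

Thus $R_{Q,S}\nu=O(\eta)$. Hence there is $\mu\in\mathbb R^S$ within $O(\eta)$ of $\nu$ with $R_{Q,S}\mu=0$, and $\mu>0$ for small $\eta$. The constants in $O(\eta)$ do not depend on $t_2$ or $t_3$.

Let $Q^*$ be the set of actions in $Q$ that some profile of $S$ omits. It is nonempty because of $a^*$. We claim that $R_{Q^*,S}w>0$ for some $w$ with $|w|=1$. Otherwise, by Gordan's alternative, $R_{Q^*,S}$ has a nonzero nonnegative left null vector. Applying (G1) and (G2) to its support shows that $S$ is a cyclic square with ring in $Q$. As $R_{Q,S}\mu=0$, this square is tight, contrary to $a^*\in S$.

Put $v=\mu+\eta w>0$. Define the loop on $[t_2,t_3]$ by
$$V_a(t)=\frac{v_a}{\nu_a}\,(Y_a(t)-Y_a(t_2))\quad(a\in S),\qquad V_a=0\quad(a\notin S).$$
It stays within $O(\eta)$ of $Y(t)-Y(t_2)$. For large $m$, one round raises each regret in $Q^*$ by at least a fixed positive amount and leaves the other regrets in $Q$ unchanged.

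*Repetition.* Advance to a magnified time, tending to $t_2$, at which $Y^m$ uses a profile containing $Q'$. As a detour, play $gV$ exactly $\lfloor\beta/\rho_m\rfloor$ times, where $\beta>0$ is fixed. We check admissibility.

* An action in $Q'$ starts with positive regret, and the loop does not change it.
* In the first round, $k\in Q\setminus Q'$ has magnified regret at least $c_1+g\hat r_k(t)-O(\eta)-o(1)$. Also $\hat r_k(t)=0$ whenever $V$ uses a profile containing $k$. So the regret is then positive if $\eta$ is small. Later rounds start no lower.
* If $k\notin Q$ occurs in a profile of $S$, then $Y^m$ uses that profile within bounded magnified time. In original units, $r^m_k=O(\rho_m)$ and hence $q_k\ge c-o(1)$ when the detour starts. The entire detour has mass at most $g\beta|v|$. For small $\beta$ it costs at most $\varepsilon/3$ and changes no regret by more than $c/2$.

In original units, the reserves on $Q^*$ have increased by amounts bounded away from zero. Those outside $Q$ remain funded. Advancing to $\tau$ gives (c).

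*Case 2: there is no such $a^*$.*

Suppose that (a) fails. Then a tight square exists, so $Q$ contains a ring and no profile contains $Q$. Hence every profile used by $X$ lies in a tight square. All tight squares have the same ring. If $X$ uses only one of them, then $R_Q\dot X=0$ gives (b).

Otherwise, the closed sets of times at which the various squares are used cover the connected set $[0,\tau]$. So two squares $F\ne F'$ are used at a common time $t_1$. Advance to times $t_m\to t_1$ at which $X^m$ uses a profile of $F$. There:

* the ring regrets are live and at least $-o(1)$;
* the other actions in $Q$ have positive regret, which play on $F\cup F'$ does not change;
* each action in $(K(F)\cup K(F'))\setminus Q$ has $r^m_k(t_m)\to0$, and hence regret at least $c-o(1)$.

Apply Lemma 2(ii) with a fixed $\beta$ so small that the detour costs at most $\varepsilon$ and changes no regret by more than $c/2$. It is admissible and funds the whole ring. Advancing to $\tau$ gives (c). □

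### Step 4. Following a chain

**Lemma 4** *Let $\mathcal K$ be a compact set of generic games on $A$, and let $d>0$. There is $T\ge3$ such that for each $\varepsilon\in(0,1]$ some $\delta(\varepsilon)>0$ has the following property.*

*Take a game in $\mathcal K$, a number $\theta\in[T,T^2]$, and a solution $x:[0,\log\theta]\to\Lambda$ of (1) that stays at distance at least $d$ from every $\mu^F$. Let $x'\in\Lambda$ be within $\delta(\varepsilon)$ of $x(\log\theta)$. From speed $1$ and any $q>Rx(0)$, the guide of $x$ can be tracked at cost at most $\varepsilon$ to a time $t^*\in[\theta-\varepsilon,\theta]$ at which $q>g\,t^*Rx'$.*

**Proof.** Put $b=\max\{3,3/d\}$ and $T=b^{|K|+2}$. Suppose that for some $\varepsilon$ there are counterexamples with $\delta=1/m$. Pass to a subsequence along which the games converge, $\theta_m\to\theta$, and $X^m\to X$ locally uniformly on $[1,\theta)$.

Starting with $Q=K$, apply Lemma 3 on the successive intervals $[b^j,b^{j+1}]$, $0\le j\le|K|$, at total cost at most $\varepsilon/2$. Alternative (b) is impossible, because it would put $X(b^{j+1})/b^{j+1}$ within $2/b<d$ of $\mu^F$. Alternative (c) can shrink $Q$ at most $|K|$ times. So (a) occurs, and the current $Q$ then contains no ring.

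Now (∗) applies up to $\theta$, at cost $\varepsilon/2$, and gives a set $Q'$. Advance to times $t_m^*\to\theta$ at which $X^m$ uses a profile containing $Q'$. Dropping the index $m$, for $k\in Q'$ we have $q_k>0\ge g\,t^*R_kx'$. Every other action is funded, so
$$q_k-g\,t^*R_kx'=\sigma_k+g\,t^*R_k\big(x(\log t^*)-x'\big)=\sigma_k-o(1)>0.$$
This contradicts the choice of the counterexamples. □

The next lemma isolates the exceptional sets and supplies a starting point.

**Lemma 5** *Let the game be generic.*

(i) *If an ICT set $L\subset\Lambda$ contains some $\mu^F$, then $L=\{\mu^F\}$.*

(ii) *If $x\in\Lambda$ is not of the form $\mu^F$, there are $W_0\ge0$ and $G_0>0$ with $RW_0-\mathbf 1>G_0Rx$.*

**Proof.** (i) By (G3), $B(z)\subset F$ for $z$ near $\mu^F$. Let $v(z)$ be the mass of $z$ outside $F$. For $z\in\Lambda$ the ring regrets are nonpositive and their $\lambda^F$-weighted sum is $O(v(z))$. Each of them is thus $O(v(z))$, and so $|z-\mu^F|=O(v(z))$.

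Consequently $\dot v=-v$ along solutions in $\Lambda$ that start with $v$ small. For small $\delta$, a $\delta$-chain from $\mu^F$ with pieces of duration at least 1 keeps $v\le2\delta$. So $v=0$ on $L$, which proves (i).

(ii) By openness and scaling it suffices to find $W_0\ge0$ and $G_0\ge0$ with $RW_0>G_0Rx$. If there are none, Ville's alternative gives $\lambda\ge0$, $\lambda\neq0$, with $\lambda R\le0$ and $\lambda Rx\ge0$. Let $Q$ and $S$ be the supports of $\lambda$ and $x$. Since $Rx\le0$, both are null vectors of $R_{Q,S}$. If this matrix were nonzero, (G2) would give $x=\mu^S$. So, by (G1), every profile in $S$ contains $Q$.

Take $k\in Q\cap A^i$ and another action $l\in A^i$. As $R_lx\le0$, (G1) gives $a\in S$ with $R_{la}<0$. The profile $a'=(l,a^{-i})$ has $R_{ka'}>0$ and contains $Q\setminus\{k\}$. Thus $(\lambda R)_{a'}>0$, a contradiction. □

We can now construct the sequence of play that the rule will reproduce. The bound on its regrets must not depend on the game or on $L$.

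**Proposition 2** *There is a positive nonincreasing function $\psi(t)\to0$ with the following property. For every generic game and every ICT set $L\subset\Lambda$, there are profiles $a_t$ and nonnegative integer vectors $N_t$, defined for all large $t$, such that $|N_t|=t-1$, $N_{t+1}=N_t+e_{a_t}$, and $N_t/t$ has limit set $L$. Moreover, for every $\xi\in\Delta(A)$,*
$$R_k(N_t+\xi)\ge1\quad(k\in a_t),\qquad R_k(N_t+\xi)\le t\,\psi(t)\quad(k\in K).\tag{4}$$

**Proof.** We first construct a plan $W\ge0$ of infinite mass that is admissible from $RW(0)-\mathbf 1$ and for which $W/|W|$ has limit set $L$.

*The case $L=\{\mu^F\}$.* For each player outside the ring, the construction of $a'$ in Lemma 5(ii) gives a profile that raises the regret for her action in $F$ and leaves the other fixed actions of $F$ unaffected. Put unit mass on each of these profiles. Add mass on $F$ to make two adjacent ring coordinates positive, and scale up. This gives $W(0)$ with regret at least 1 for all actions of some profile in $F$.

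By Lemma 2(i), we can move to a ring vector with at most one negative coordinate, and then return to it by a plan on $F$ of positive mass. The increment of this loop is a multiple of $\mu^F$. Repeat it forever.

*The other case.* By Lemma 5(i), $L$ is at distance at least some rational $d>0$ from every $\mu^F$. The game belongs to some member $\mathcal K$ of a fixed countable family of compact sets covering all generic games. Take $T$ from Lemma 4.

For each integer $l\ge1$, partition $\Delta(A)$ into $D_l$ cells of diameter at most $1/l$. Any two points of $L$ are joined by a $(1/l)$-chain in $L$ with pieces of duration in $[\log T,2\log T]$. Whenever two pieces start in the same cell, delete the earlier one and those between them. The result has at most $D_l$ pieces. It is a $(2/l)$-chain, because each jump still leads into the same cell as before.

Let tour $l$ start and end at a fixed point of $L$ and visit, by such chains, a point of $L$ in every cell that meets $L$. It has at most $D_l(D_l+1)$ pieces. Concatenating the tours gives pieces $x_1,x_2,\ldots$ in $L$ whose starting points accumulate at every point of $L$. The jump after $x_j$ is at most $\delta_j$, where $\delta_j\to0$ depends only on $A$.

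Choose $\varepsilon_j\to0$ in $(0,1]$, depending only on $(\mathcal K,d)$, with $\delta(\varepsilon_j)\ge\delta_j$ for $j\ge j_0$. We construct $W$ in stages $j\ge j_0$. Stage $j$ starts at a point $W_j$, with a number $G_j>0$ such that
$$RW_j-\mathbf 1>G_jRx_j(0).\tag{5}$$
Lemma 5(ii) provides this for $j_0$. Given (5), apply Lemma 4 to $x_j$, with $\varepsilon=\varepsilon_j$, $q=(RW_j-\mathbf 1)/G_j$ and $x'=x_{j+1}(0)$. Append the resulting plan, multiplied by $G_j$. Then (5) holds at the next stage with
$$G_{j+1}=g\,t^*G_j\in[2G_j,\,2T^2G_j].$$

Let $E_j=|W_j/G_j-x_j(0)|$. At guide time $t$ of stage $j$,
$$|W/G_j-t\,x_j(\log t)|\le E_j+T^2\varepsilon_j.$$
It follows that $E_{j+1}\le E_j/2+O(\varepsilon_j+\delta_j)$, with a constant depending only on $T$. So $E_j\to0$, and $W/|W|$ has limit set $L$. In stage $j$ its distance from $L$ is $O(\omega_j)$, where $\omega_j\downarrow0$ depends only on $(\mathcal K,d)$. The implied constant may depend on $L$ and on the game.

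*Rounding.* In either case, take a large $M$ and round $MW$ down coordinatewise. List the unit increments in order of occurrence, breaking ties arbitrarily. This defines $N_t$ and $a_t$. When coordinate $a_t$ is incremented, $W$ uses $a_t$, so $R_kW\ge1$ for $k\in a_t$. At that moment $|N_t+\xi-MW|\le|A|+1$. The first part of (4) therefore holds for large $M$.

*The rate.* If $L=\{\mu^F\}$, positive average regrets are $O(1/t)$. Otherwise $t=O((2T^2)^j)$ in stage $j$, so $j\ge\log t/\log(3T^2)$ for large $t$. Positive average regrets are thus $O(\psi_{\mathcal K,d}(t))$ for a function $\psi_{\mathcal K,d}\to0$ that depends only on $(\mathcal K,d)$. There are countably many such functions. A diagonal choice gives a nonincreasing $\psi\to0$ such that each of them, and also $1/t$, is $o(\psi)$. This gives the second part of (4) for large $t$. □

### Step 5. The universal rule

We divide small positive numbers into interlaced "high" and "low" zones. We then choose $\xi$ so that the regrets for the prescribed actions are always high and all other positive regrets are low.

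**Lemma 6** *There is a $C^\infty$ function $f$, zero on $(-\infty,0]$ and positive elsewhere, with the following property. For every generic game, every sequence satisfying (4) and every sufficiently large $t_0$, there is $\xi\in\Delta(A)$ such that the numbers $y_{k,t}=R_k(N_t+\xi)/t$ satisfy*
$$f(y_{l,t})\le2^{-t}f(y_{k,t})\qquad\text{for all }t\ge t_0,\ k\in a_t,\ l\notin a_t.\tag{6}$$

**Proof.** *The zones.* For $j\ge1$ let $I_j=[2^{-j-1},2^{-j}]$. Choose an integer $\tau_j\ge j$ with $\psi(t)<2^{-j-1}$ for $t>\tau_j$, and put $\gamma_j=\tau_j^{-3}$. We define the zones together with a decreasing running radius $\rho$, initially 1.

At level $j$, put $s_j=(\gamma_j/4)^{\tau_j^4}\rho$ and replace $\rho$ by $s_j/4$. Cut $I_j$ into finitely many closed cells shorter than $s_j/2$, and treat them in turn. For a cell $[\alpha,\alpha']$, choose $0<b\le\gamma_j\rho/5$ such that $\alpha'-\alpha$ is a multiple of $4b$. The high and low zones of the cell are its intersections with
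$$\alpha+[b/2,\,3b/2]+4b\mathbb Z\qquad\text{and}\qquad\alpha+[5b/2,\,7b/2]+4b\mathbb Z,\tag{7}$$
respectively. Then replace $\rho$ by $b/2$.

The unions $U^+$ and $U^-$ of the high and low zones are disjoint and closed in $(0,\infty)$. They depend only on $\psi$.

*The function.* Take a smooth $f_1\ge0$ whose zero set is $(-\infty,0]\cup U^-$. Let $h_t>0$ be the minimum of 1 and the values of $f_1$ on $U^+\cap[1/t,1]$. By summing bump functions with small coefficients, take a smooth $f_0$ that is zero on $(-\infty,0]$, positive elsewhere, and at most $2^{-\tau_j}h_{\tau_j}$ on each $I_j$. Put $f=f_0+f_1$.

Suppose that $\xi$ is such that, for all $t\ge t_0$,
$$y_{k,t}\in U^+\quad(k\in a_t),\qquad y_{l,t}\in U^-\cup(-\infty,0]\quad(l\notin a_t).\tag{8}$$
By (4), $f(y_{k,t})\ge h_t$. If $y_{l,t}\in I_j$, then $t\le\tau_j$ and so $f(y_{l,t})\le2^{-t}h_t$. Thus (8) implies (6).

*Choosing $\xi$.* Regard each $y_{k,t}$ as an affine function of $\xi$. Balls and slopes below are Euclidean, in the affine hull of $\Delta(A)$.

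By (G1), no $R_k$ is constant on $\Delta(A)$. Nor is $R_k-\kappa R_l$, for $k\ne l$ and any real $\kappa$. If $k$ and $l$ belong to different players, compare a profile containing both with one containing only $l$. If they belong to the same player, compare the profiles containing $l$.

So, for a constant $c>0$ depending on the game, the functions $y_{k,t}$ with $t\le\tau_j$ and their pairwise differences have slopes at least $c/\tau_j^2$. Choose $j_0\ge\max\{1/c,|K|\}$ so large that $\Delta(A)$ contains a closed ball whose radius is the running radius at the start of level $j_0$. Let $t_0$ be so large that $\psi(t_0)\le2^{-j_0}$ and all these slopes are at most 1 for periods from $t_0$ on.

We shrink the ball level by level, following the running radius. At level $j\ge j_0$ only the functions with $t_0\le t\le\tau_j$ can take values in $I_j$. There are at most $\tau_j^2$ of them. Each of them, and each pairwise difference, maps the concentric ball of radius $\rho/2$ onto an interval of length at least $\gamma_j\rho$.

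First we separate the functions. For any one difference, we can pass to a sub-ball of radius $\gamma_j\rho/4$ on which its absolute value is at least $\gamma_j\rho/4$. After doing so for all pairs, the radius and all absolute differences are at least $s_j$. On the concentric ball of radius $s_j/4$, the ranges of the functions are at least $s_j/2$ apart. Each cell of $I_j$ therefore meets at most one range.

Next we treat the cells in turn. Suppose that the current cell meets the range of $y_{k,t}$. Take the first set in (7) if $k\in a_t$, and the second otherwise. The image of the concentric ball of radius $\rho/2$ has length at least $5b$, so it contains the midpoint of an interval of that set. Pass to the ball of radius $b/2$ around a preimage of this midpoint. On this ball, $y_{k,t}$ is either outside the cell or in the required zone. If the cell meets no range, take any sub-ball of radius $b/2$.

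The common point of these nested closed balls satisfies (8). □

**Proof of Theorem 2.** Take $f$ from Lemma 6; it depends on neither the game nor $L$. Given a generic game and a set $L$ satisfying (i), take $(N_t,a_t)$ from Proposition 2, a large $t_0$, and $\xi$ from Lemma 6. Start $f$-matching at $z(t_0)=(N_{t_0}+\xi)/t_0$, which is in $Z$ by (4).

As long as the prescribed profiles have been played, $z(t)=(N_t+\xi)/t$. By (6), the conditional probability that $a(t+1)\ne a_t$ is then at most $|K|2^{-t}$. So with probability at least $1-|K|2^{1-t_0}$ the sequence is followed forever, and the limit set is $L$. □

## 6 Limit Behavior of Marginal Play

With two players, best responses depend only on the marginals, and solutions of (1) project to solutions of the usual best-response dynamic on $\Delta(A^1)\times\Delta(A^2)$. We obtain a converse, within $\mathcal R$, to the theorem of Viossat and Zapechelnyuk (2013).

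**Corollary 1** *In a generic two-player game, every ICT set $M$ of the usual best-response dynamic is the limit set of the marginals under $f$-matching, with probability arbitrarily close to one for suitable initial conditions.*

**Proof.** Concatenate chains in $M$, with pieces of duration at least 1 and vanishing jumps, into a path $\zeta$ with limit set $M$. Let $p(s)$ be the best responses it uses, and solve $\dot y=p^1\otimes p^2-y$ in $\Delta(A)$. Between jumps, the difference between $\zeta$ and the marginals of $y$ decays at rate 1. So it tends to zero.

By the envelope theorem, $v^i=\max_ku^i(k,\zeta^{-i})$ satisfies $\dot v^i=u^i(p)-v^i$ almost everywhere. The function $u^i(y)$ satisfies the same equation, so $v^i-u^i(y)\to0$. The limit set of $y$ thus lies in $\Lambda$ and projects onto $M$. It is ICT by the proof of Proposition 1, and Theorem 2 applies. □

With two players, marginals that converge must converge to a Nash equilibrium. With three players this fails robustly.

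**Corollary 2** *In almost every $2\times2\times2$ game with a completely mixed equilibrium, $f$-matching can converge, with probability arbitrarily close to one, to a point whose marginals are not a Nash equilibrium.*

**Proof.** The seven equations $Rw=0$ and $\sum_aw_a=0$ have a solution $w\ne0$ in $\mathbb R^8$. A short segment through the equilibrium in direction $w$ consists of rest points of (1) in $\Lambda$.

Code the actions as $\pm1$, and let $g_i(a^{-i})$ be the payoff advantage of $+1$ for player $i$. Then $w$ is orthogonal to each $g_i$ and each $a^ig_i$. In almost every game, each $g_i$ has a nonzero coefficient on the product of the opponents' actions. These six functions, together with $1,a^1,a^2,a^3$, then span $\mathbb R^8$. So the marginals vary along the segment.

Almost every game has finitely many equilibria (Harsanyi, 1973). Hence some point of the segment has marginals that are not an equilibrium, and Theorem 2 applies to it. □

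## 7 Nongeneric Games

We end with a game in which the restriction to positive regrets excludes some chain transitive sets and forces correlation, whatever potentials are used.

There are three players, indexed modulo 3, with actions 0 and 1. Let $(\kappa_1,\kappa_2,\kappa_3)=(1,2,3)$ and
$$u^i(a)=a^i\big[\kappa_{i-1}a^{i+1}(1-a^{i-1})-\kappa_{i+1}a^{i-1}(1-a^{i+1})\big].$$
Let $J$ be the segment joining
$$h_1=\tfrac16(e_{100}+2e_{010}+3e_{001})\quad\text{and}\quad h_2=\tfrac1{11}(6e_{011}+3e_{101}+2e_{110}).$$

**Proposition 3** *In this game the limit set of every dynamic in $\mathcal R$, including regret matching, is almost surely contained in $J$. However:*

(i) *$\Lambda$ contains rest points of RBRD outside $J$;*

(ii) *no solution of BRD stays in $J$ for a positive length of time;*

(iii) *the marginals of every point of $J$ lie outside the convex hull of the Nash equilibria.*

**Proof.** Given $z$, write the mass of the profile in which only $j$ plays 1 as $\kappa_js_j$. Write the mass of the profile in which only $j$ plays 0 as $\kappa_{j+1}\kappa_{j-1}d_j$. Player $i$'s regrets for actions 1 and 0 are, respectively,
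$$\kappa_{i+1}\kappa_{i-1}(s_{i+1}-s_{i-1})\qquad\text{and}\qquad6(d_{i+1}-d_{i-1}).$$
The state space $Z$ is nonempty: take distinct $s_j$, and take $d_j$ in the opposite order.

The three regrets for action 1 cannot all be positive, and neither can those for action 0. So the profiles $000$ and $111$ are never played after $t_0$. Moreover, $z\in H$ exactly when the $s_j$ are all equal and the $d_j$ are all equal. Thus $H=\Lambda$ is the simplex with vertices $e_{000},h_1,h_2,e_{111}$, and the limit set lies in its edge $J$. All regrets vanish on $H$, so every point of $H$ is a rest point of (1). This proves (i).

At each point of $J$ every player uses both actions, yet the support is not all of $A$. So $J$ contains no product measure. If a solution of BRD stayed in $J$ on an interval, the product measure $x+\dot x$ would lie in the intersection of $\Delta(A)$ with the line through $J$. This intersection is $J$, which proves (ii).

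Nash equilibria are product measures in $H$. Since $J$ is a face of $H$, their convex hull misses $J$. At the four vertices of $H$, the marginal probabilities of action 1 are
$$(0,0,0),\qquad\tfrac16(1,2,3),\qquad\tfrac1{11}(5,8,9),\qquad(1,1,1).$$
These are affinely independent, so the marginal map is injective on $H$. This proves (iii). □

By (i), Theorem 2 needs genericity. By (ii), the limit set of a no-regret dynamic need not be invariant for the unrelaxed BRD. Theorem 2 of Zapechelnyuk (2009), read as a statement about the limit set, therefore requires the relaxation (1). For the same reason, the theorem of Viossat and Zapechelnyuk (2013) does not extend to the $n$-player dynamic with independent tie-breaking that they consider.

## References

Anagnostides, I., E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm (2025). Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067.

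Benaïm, M. and M. W. Hirsch (1996). Asymptotic pseudotrajectories and chain recurrent flows, with applications. *Journal of Dynamics and Differential Equations 8*, 141–176.

Benaïm, M., J. Hofbauer, and S. Sorin (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization 44*, 328–348.

Biggar, O. and C. Papadimitriou (2026). Computing stable limit cycles of learning in games. arXiv:2602.11315.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry.* Springer.

Bowen, R. (1975). ω-limit sets for Axiom A diffeomorphisms. *Journal of Differential Equations 18*, 333–339.

*Does regret matching converge in potential games?* (2026). arXiv:2612.30801.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory 2*, 235–250.

Hart, S. and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica 68*, 1127–1150.

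Hart, S. and A. Mas-Colell (2001). A general class of adaptive strategies. *Journal of Economic Theory 98*, 26–54.

Hofbauer, J., S. Sorin, and Y. Viossat (2009). Time average replicator and best-reply dynamics. *Mathematics of Operations Research 34*, 263–269.

Monnot, B. and G. Piliouras (2017). Limits and limitations of no-regret learning in games. *Knowledge Engineering Review 32*, e21.

Viossat, Y. and A. Zapechelnyuk (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory 148*, 825–842.

Zapechelnyuk, A. (2009). Limit behavior of no-regret dynamics. Working paper, University of Bonn and KSE-KEI.
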